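\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\ex{\mathrm{E}}
\newcommand\var{\mathrm{Var}}
\newcommand\R{\mathbb{R}}
\newcommand\PP{\mathbb{P}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\begin{document}
\title{Efficient estimation in the accelerated failure time model under cross sectional sampling without finite Fisher information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The regression parameter of the accelerated failure time model is known to be efficiently estimable from cross sectional data at each baseline distribution with finite Fisher information. Here that condition is removed, together with continuity of the baseline, and efficiency is made uniform. We derive an information bound for Hellinger balls of baselines of radius $r_n\to0$, whose centres need only satisfy a logarithmic moment bound. A single estimator attaining this bound, with the exact constant, on all these balls exists if and only if $nr_n^3\to\infty$. This holds whether the covariate distribution is known, has mean zero, or is unknown.
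\end{abstract}

\section{Introduction}
In the Accelerated Failure Time (AFT) model a survival time depends on a covariate vector $W\in\R^k$ through
\[
T=e^{-\theta^TW}V .
\]
The variable $V$ is independent of $W$ and has an unknown baseline distribution function $G=1-\bar G$. The vector $W$ has density $h$ with respect to some $\sigma$-finite measure. A cross sectional study selects $n$ individuals who are alive at a given moment, and records only the time $X$ since onset and the covariate vector $Z$. If onsets are stationary, $(X,Z)$ has density
\begin{equation}\label{dens}
\frac{\bar G(e^{\theta^Tz}x)\,h(z)}{\ex V\;\ex_he^{-\theta^TW}},\qquad x>0,\ z\in\R^k;
\end{equation}
see Van Es, Klaassen and Oudshoorn (2000).

Klaassen, Mokveld and Van Es (2003), henceforth KMV, proved that $\theta$ can be estimated efficiently if $h$ is known, and also if $h$ is only known to have mean zero. Completely unknown $h$ was treated by Mokveld (2007) and, with censoring, by Roy, Fine and Kosorok (2019). These results, like those of Bickel (1982) on adaptive regression, concern a fixed baseline with finite Fisher information. That is, $G$ must have a density $g$ with
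\begin{equation}\label{finite}
\int v^2\frac{g^2(v)}{\bar G(v)}\,dv<\infty .
\end{equation}
This excludes the uniform distribution and every distribution with an atom. It also cannot be checked from data, since every neighbourhood of every $G$ contains baselines that violate it. On the related lack of uniformity in adaptive estimation, see Klaassen (1979).

In this paper \eqref{finite} is dropped. Following Huber (1964), we measure the difficulty of a set of baselines by the least Fisher information in it. For a Hellinger ball of radius $r_n$ this number is finite, although it may tend to infinity with $n$. We prove the following.
\begin{itemize}
\item If $r_n\to0$ and $nr_n^3\to\infty$, one estimator is asymptotically minimax, with the exact constant, on all balls of radius $r_n$. The centres are unknown, may change with $n$, and need only satisfy a logarithmic moment bound. At every $G$ satisfying \eqref{finite}, with or without that bound, the same estimator is efficient in the sense of KMV.
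\item If $nr_n^3$ does not tend to infinity, no estimator attains the information bound on all these balls. If $\liminf nr_n^3=0$, every estimator already fails at some fixed centre.
\end{itemize}

The closest work without finite information concerns location and linear regression. Gupta, Lee and Price (2023) attain a smoothed Fisher information in symmetric location models. Compton and Valiant (2025) attain the two-point testing rate, up to logarithmic factors, for symmetric log-concave mixtures, and show by means of step densities that this is impossible for symmetric unimodal densities. Wang and Gao (2026) remove the logarithms in the log-concave case, and Compton and Schramm (2026) study regression. To our knowledge, neither the exact minimax constant on shrinking balls with arbitrary unknown centres nor the critical radius has been obtained before. Our proofs use a special feature of cross sectional sampling: \eqref{dens} is nonincreasing in $x$, whatever $G$ may be.

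Section \ref{large} gives the information bound and constructs an estimator that attains it. Section \ref{small} shows that the condition on the radius is necessary. The proofs of most lemmas are collected in Section \ref{proofs}.

\section{Balls of radius larger than $n^{-1/3}$}\label{large}
\subsection{Model representation}
A baseline is any distribution function $G$ on $(0,\infty)$ with
\begin{itemize}
\item[(C1)] $\ex V<\infty$.
\end{itemize}
By \eqref{dens}, the variable $\epsilon=\log X+\theta^TZ$ is independent of $Z$ and has density
\[
f_G(t)=e^t\bar G(e^t)/\ex V .
\]
Up to null sets, the $f_G$ are exactly the probability densities $f$ for which $e^{-t}f(t)$ is bounded and nonincreasing. This class is closed under translation. We identify $G$ with $f_G$ and write $p_G=\sqrt{f_G}$.

Let $\|\cdot\|$ be the norm of $L_2(\R)$, and let $H^1$ be the Sobolev space of functions with one derivative in $L_2$. The Hellinger distance between two baselines is $\|p_G-p_{G_0}\|$, and $B(G_0,r)$ is the closed ball of baselines of radius $r$. Put $J(G)=4\|p_G'\|^2$ if $p_G\in H^1$, and $J(G)=\infty$ otherwise. Under \eqref{finite}, $J(G)$ is the finite variance of the score $s(\epsilon)$, where $s=f_G'/f_G$. Define
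\[
J_r(G_0)=\inf\{J(G):G\in B(G_0,r)\}.
\]
By lower semicontinuity of $J$, we have $J_r(G_0)\uparrow J(G_0)$ as $r\downarrow0$.

Let $\mathcal G_K=\{G:\int t^4f_G(t)\,dt\le K\}$. Every $G$ with $\ex V\log^4(1+V)<\infty$ belongs to some $\mathcal G_K$. A sequence of centres $G_n$ is called \emph{admissible} if either
\begin{itemize}
\item[(A)] $G_n\in\mathcal G_K$ for some $K$ and all $n$, or
\item[(B)] $G_n=G_0$ is fixed and $J(G_0)<\infty$.
\end{itemize}

For the covariates we distinguish three cases: $h$ is known (case I), $h$ has mean zero (case II), or $h$ is unrestricted (case III). Fix $(\theta_0,h_0)$ such that
\begin{itemize}
\item[(C2)] $h_0$ is not concentrated on a hyperplane;
\item[(C3)] $\ex_{h_0}e^{-\theta^TW}<\infty$ for $\theta$ near $\theta_0$, and in cases II and III also $\ex_{h_0}e^{\theta^TW}<\infty$ for these $\theta$.
\end{itemize}
In cases I and II these follow from the conditions of KMV at any interior point of their parameter set. Under $(\theta_0,h_0)$ the vector $Z$ has a law $Q_0$ with exponential moments, mean $\mu$ and nonsingular covariance matrix $\Sigma$. In case II let $M_i=\ex ZZ^Te^{i\theta_0^TZ}$, $i=1,2$. Define, in the three cases respectively,
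\[
\zeta(z)=z-\mu,\qquad \zeta(z)=M_1M_2^{-1}ze^{\theta_0^Tz},\qquad \zeta(z)=0,
\]
and put $I_Z=\ex\zeta(Z)\zeta(Z)^T$. Since $\zeta(Z)$ is an orthogonal projection of $Z-\mu$, we have $I_Z\le\Sigma$.

Let $\theta\mapsto h_\theta$ be a path in the covariate model with $h_{\theta_0}=h_0$, and let $Q_\theta$ be the law of $Z$ under $(\theta,h_\theta)$. The path is called \emph{regular} if $Q_\theta$ is differentiable in quadratic mean at $\theta_0$ and, in case II, $\int|z|^2e^{2\theta^Tz}dQ_\theta$ is bounded near $\theta_0$. The next lemma collects standard facts about the covariates.

\begin{lemma}\label{cov}
{\rm(a)} In cases I and II there are estimators $\hat\theta_Z$ and $\hat I_Z$, based on the covariates alone, such that under $Q_0$
\[
\hat I_Z=I_Z+o_P(1),\qquad I_Z(\hat\theta_Z-\theta_0)=-\frac1n\sum_{i=1}^n\zeta(Z_i)+o_P(n^{-1/2}).
\]
Along every regular path, $\sqrt n(\hat\theta_Z-\theta_n)$ tends in law to $N(0,I_Z^{-1})$ if $\theta_n=\theta_0+O(n^{-1/2})$.

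{\rm(b)} In each case there is a regular path, called least favourable, with Fisher information $I_Z$ at $\theta_0$. Along it $dQ_\theta/dQ_0$ is positive and continuously differentiable in $\theta$, and the information and the first two moments of $Q_\theta$ are continuous.
\end{lemma}

A loss function is a bounded continuous $\ell:\R^k\to[0,\infty)$ with convex, symmetric sublevel sets. Given radii $r=r_n>0$, centres $G_n$, a regular path and $R>0$, put
\[
J_n=J_{r}(G_n),\qquad I_n=J_n\Sigma+I_Z,
\]
\[
\mathcal R_n(\hat\theta_n)=\sup_{|\theta-\theta_0|\le R/\sqrt n}\ \sup_{G\in B(G_n,r)}
\ex_{\theta,G,h_\theta}\,\ell\bigl(\sqrt n\,I_n^{1/2}(\hat\theta_n-\theta)\bigr).
\]
The letter $N$ denotes a standard normal vector in $\R^k$. Positive constants $c$ and $C$ do not depend on $n$ and may change from line to line.

Monotonicity gives control of small shifts of a baseline. For $p=p_G$ and $u\ge0$ define
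\[
\rho_u(t)=p(t)-e^{-u/2}p(t+u)\ge0,\qquad \Omega(u)=\|\rho_u\| .
\]

\begin{lemma}\label{shift}
The function $\Omega$ is nondecreasing and subadditive, so that $\Omega(\lambda u)\le(1+\lambda)\Omega(u)$ for $\lambda\ge0$. Moreover $\|p(\cdot\pm u)-p\|\le2\Omega(u)\le2\sqrt u$. If $r<1$, $a\ge1$, and some $q\in H^1$ satisfies $\|q-p\|\le2r$ and $4\|q'\|^2\le a$, then
\begin{equation}\label{scal}
\Omega(u)^2\le140\,ru\sqrt a,\qquad 0\le u\le r/\sqrt a .
\end{equation}
\end{lemma}
\begin{proof}
The identity $\rho_{u+v}=\rho_u+e^{-u/2}\rho_v(\cdot+u)$ gives monotonicity and subadditivity. Since $\Omega(u)\ge1-e^{-u/2}$, the triangle inequality gives $\|p(\cdot+u)-p\|\le2\Omega(u)$. Integration of $\rho_u^2\le p^2-e^{-u}p^2(\cdot+u)$ gives $\Omega(u)^2\le u$.

For $u_0=r/\sqrt a$ we have $\Omega(u_0)\le u_0/2+4r+u_0\|q'\|\le5r$. Let $0<u\le u_0$ and $l=\lfloor u_0/u\rfloor\ge u_0/(2u)$. All terms in $\rho_{lu}=\sum_{i=0}^{l-1}e^{-iu/2}\rho_u(\cdot+iu)$ are nonnegative. Hence $25r^2\ge\Omega(lu)^2\ge e^{-1}l\,\Omega(u)^2$, which gives \eqref{scal}.
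\end{proof}

Let $\phi$ be a bounded Lipschitz function with a fixed bounded version of its derivative, and put $\chi=|\phi'|+\phi^2$. For a probability law $F$ on $\R$ define
\[
\Gamma(\phi,F)=-\int(2\phi'+\phi^2)\,dF,\qquad
S(\phi,F)=r^2\sup\chi+r\Bigl(\int\chi^2dF\Bigr)^{1/2}.
\]
The first quantity is the score matching criterion of Cox (1985). It bounds from below the information obtained by using $\phi$ as a score. Indeed, $D=-\int\phi'dF$ equals $\frac12(\Gamma+\int\phi^2dF)$, so that for $\Gamma>0$
\begin{equation}\label{sand}
D\ge\Gamma/2,\qquad D^{-2}\int\phi^2dF\le1/\Gamma .
\end{equation}
The second quantity measures sensitivity to $F$. If $F_1$ is within Hellinger distance $\lambda r$ of $F$ and $|\psi|\le\chi$, the triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{stab}
\begin{split}
|S(\phi,F_1)-S(\phi,F)|&\le\lambda S(\phi,F),\\
\Bigl|\int\psi\,d(F_1-F)\Bigr|&\le\lambda(2+\lambda)S(\phi,F).
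\end{split}
\end{equation}

The least informative element of a ball can be found explicitly if the constraints of shape and norm are ignored. For $p=p_G$ put
\[
j(p,r)=\inf\{4\|q'\|^2:q\in H^1,\ \|q-p\|\le r\}.
\]
Let $\kappa_b(t)=e^{-|t|/b}/(2b)$. By Plancherel's theorem, $\|p*\kappa_b-p\|$ increases continuously from $0$ to $1$ with $b$. For $0<r<1$ choose $b$ so that it equals $r$, and set
\[
\bar p=p*\kappa_b,\qquad \phi_{p,r}=2\bar p'/\bar p .
\]
The Laplace kernel arises here as it does for the root density penalty of Good and Gaskins (1971). Part (b) of the next lemma is a quantitative form of Huber's saddle point property.

\begin{lemma}\label{saddle}
Let $j=j(p,r)$ and $0\le\eta\le1$. With an absolute constant $C$ the following hold.
\begin{itemize}
\item[\rm(a)] $j=4\|\bar p'\|^2\le64/r^2$ and $j(p,(1+\eta)r)\ge j-C\eta(1+j)$.
\item[\rm(b)] If $F$ has density $q^2$ and $\|q-p\|\le(1+\eta)r$, then
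\[
\Gamma(\phi_{p,r},F)\ge j-C\eta(1+j),\qquad S(\phi_{p,r},F)\le C(1+j).
\]
\item[\rm(c)] $\|\bar p''\|\le C(1+j)/r$, $\ \sup\phi_{p,r}^2\le C(1+j)/r^2$, and $b^2j\le4r$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{equiv}
Let $G_n$ be admissible, $r\to0$ and $r'\sim r$. Then $\liminf J_n>0$ and $j(p_{G_n},r')\sim J_n$. If $\bar p$ is formed from $p_{G_n}$ and $r'$, then for large $n$ the function $\bar p/\|\bar p\|$ is the root density of a baseline in $B(G_n,r'(1+r'^2))$.
\end{lemma}

These lemmas lead to the information bound.

\begin{theorem}\label{bound}
Assume {\rm(C1)--(C3)}. Let $r_n\to0$ and $nr_n^2\to\infty$, and let $G_n$ be admissible. Along the least favourable path every estimator satisfies
\[
\lim_{R\to\infty}\liminf_{n\to\infty}\mathcal R_n(\hat\theta_n)\ge\ex\ell(N).
\]
\end{theorem}
\begin{proof}
Take $q=\bar p/\|\bar p\|$ from Lemma \ref{equiv}, with $r'=r\{1-2r^2-(nr^2)^{-1/4}\}$, and let $\phi=2q'/q$. For fixed $y\in\R^k$ consider the parameter $\theta=\theta_0+(nI_n)^{-1/2}y$, the covariate density $h_\theta$, and the baseline with root density $q(\cdot-(\theta-\theta_0)^T\mu)$. Since $4\|q'\|^2\sim J_n$, this translation moves $q$ by $O(n^{-1/2})=o(r(nr^2)^{-1/4})$. So the baseline lies in $B(G_n,r)$ for large $n$. Also $|\theta-\theta_0|\le C|y|/\sqrt n$.

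Given $Z$, the variable $\xi=\log X+\theta_0^TZ$ has root density $q(\cdot+x)$, where $x=(\theta-\theta_0)^T(Z-\mu)$. With expectations taken at $y=0$, Lemma \ref{saddle}(c) gives
\begin{align*}
n\,\ex\|q(\cdot+x)-q-xq'\|^2&\le n\|q''\|^2\,\ex x^4\le C/(nr^2),\\
n\,\ex(x\phi(\xi))^4&\le n\sup\phi^2\;\ex\phi^2(\xi)\;\ex x^4\le C/(nr^2).
\end{align*}
These are differentiability in quadratic mean and Lyapunov's condition for the triangular array. The conditional log likelihood ratio therefore has the usual quadratic expansion with linear term $\sum x_i\phi(\xi_i)$, by the proof of Theorem 7.2 of Van der Vaart (1998). The log likelihood ratio of the covariates has such an expansion too, and the two linear terms are uncorrelated. The information for $y$ is
\[
I_n^{-1/2}(4\|q'\|^2\Sigma+I_Z)I_n^{-1/2},
\]
which tends to the identity. The experiments thus converge to the standard Gaussian shift, and the H\'ajek--Le Cam minimax theorem (Van der Vaart and Wellner (1996), Theorem 3.11.5) gives the bound.
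\end{proof}

\begin{definition}
An estimator $\hat\theta_n$ is \emph{efficient at radius} $r_n$ if
\begin{equation}\label{eff}
\limsup_{n\to\infty}\mathcal R_n(\hat\theta_n)\le\ex\ell(N)
\end{equation}
for every $(\theta_0,h_0)$ in the model satisfying (C2) and (C3), every regular path, every admissible sequence of centres, every loss function and every $R$.
\end{definition}

\subsection{Existence of an efficient estimator of $\theta$}
\begin{theorem}\label{main}
Let $r_n\to0$ and $nr_n^3\to\infty$. In each of the cases I, II and III there exists an estimator $\hat\theta_n$ that is efficient at radius $r_n$. Moreover, at every fixed $(\theta_0,G,h_0)$ satisfying {\rm(C1)--(C3)} and $J(G)<\infty$,
\begin{equation}\label{lin}
\hat\theta_n=\theta_0+\frac1n\sum_{i=1}^n(J(G)\Sigma+I_Z)^{-1}
\{(Z_i-\mu)s(\epsilon_i)-\zeta(Z_i)\}+o_P(n^{-1/2}).
\end{equation}
\end{theorem}

Expansion \eqref{lin} contains both existence theorems of KMV. In case II the score differs by signs from the one displayed in their Lemma 3.1, where the conditional mean of the score given $Z$ should read $\mu-Z$.

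If $G\in\mathcal G_K$ and $J(G)=\infty$, then $J_n\to\infty$ and the estimator converges faster than $n^{-1/2}$. For instance, if $G$ has an atom, then
\[
c\sqrt u\le\|p_G(\cdot+u)-p_G\|\le2r+\tfrac12u\,J_r(G)^{1/2}
\]
for small $u$. Hence $J_n\asymp r_n^{-2}$, and the minimax rate on the ball is $r_n/\sqrt n$. In such cases optimality is asserted on the ball, and not at each of its points separately.

\begin{proof}[Proof of Theorem \ref{main}]
Put
\[
L=\lfloor\min\{(nr^3)^{1/8},\log n\}\rfloor,\quad m=\lfloor n/L\rfloor,\quad
\alpha=\frac{\log n}{\sqrt n},\quad\gamma=n^{-1/36}\log n .
\]
We take $n$ large, so that $L$ is large and $r\ge n^{-1/3}$. Split the sample into fourteen blocks of size $m$ and a main block, which has size $n-o(n)$. The first block gives a preliminary estimator and the second selects a score. Each of the other thirteen blocks gives a Newton step. We write $\PP$ for the empirical measure of the block in use, and $e_\vartheta=\log X+\vartheta^TZ$. All choices are made measurably, and the estimate is set to zero if some step is undefined.

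It suffices to prove \eqref{eff} along an arbitrary sequence of true values $\theta=\theta_n=\theta_0+O(n^{-1/2})$ and baselines in $B(G_n,r)$. From now on $f$, $F$, $p$ and $\Omega$ refer to the true law of $\epsilon$. The laws $Q_{\theta_n}^n$ are contiguous to $Q_0^n$. In proving statements in probability we may therefore let the covariates have law $Q_0$, while keeping $\log X=\epsilon-\theta_n^TZ$.

\medskip\noindent\emph{Preliminary estimator.} On the first block let $\vartheta_0$ minimize
\begin{equation}\label{md}
\sup_{A,E}\bigl|\PP(e_\vartheta\in A,Z\in E)^{1/2}-\PP(e_\vartheta\in A)^{1/2}\PP(Z\in E)^{1/2}\bigr| .
\end{equation}
Here $A$ runs through all intervals, and $E$ through all sets $\{z:v^Tz\in A'\}$ with $v\in\R^k$ and $A'$ an interval. The minimum exists because the criterion takes finitely many values. This combines the minimum distance from independence of Manski (1983) with interval statistics like those of Compton and Valiant (2025).

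\begin{lemma}\label{pilot}
With probability tending to one, $|\vartheta_0-\theta|\le C\alpha$ and $\Omega(|\vartheta_0-\theta|)\le C\gamma r$.
\end{lemma}

\noindent\emph{Selection of a score.} Take a smallest $(r/L)$-net in $\{p_G:G\in\mathcal G_L\}$. Let $\Phi_n$ consist of the scores $\phi_{q,r}$, with $q$ in this net, and of the first $L$ terms of a fixed sequence that is dense in $C_c^1(\R)$ for the norm $\sup|\phi|+\sup|\phi'|$. Let $\hat F$ be the empirical law of $e_{\vartheta_0}$ on the second block. Among the $\phi\in\Phi_n$ with
\begin{equation}\label{accept}
0<S(\phi,\hat F)\le L\,\Gamma(\phi,\hat F),
\end{equation}
let $\hat\phi$ maximize $\Gamma(\phi,\hat F)$, and call the maximum $\hat J$.

\begin{lemma}\label{select}
With probability tending to one, $\hat\phi$ exists and $S(\hat\phi,F)\le2L\hat J$. Furthermore,
\[
\Gamma(\hat\phi,F)=(1+o_P(1))\hat J,\qquad \hat J\ge(1-o_P(1))J_n .
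\]
\end{lemma}

\noindent\emph{Newton steps.} For $i=0,\dots,12$ take a fresh block, using the main block last. Let $\bar Z$ and $\hat\Sigma$ be its empirical covariate mean and covariance matrix, and put
\[
\hat D=-\PP\hat\phi'(e_{\vartheta_i}),\qquad
\vartheta_{i+1}=\vartheta_i+(\hat D\hat\Sigma)^{-1}\PP\{(Z-\bar Z)\hat\phi(e_{\vartheta_i})\}.
\]
Write $\Delta_i=\vartheta_i-\theta$, $D=-\int\hat\phi'dF$ and $S=S(\hat\phi,F)$. By \eqref{sand} and Lemma \ref{select}, $S/D=O_P(L)$.

Suppose that $\Omega(|\Delta_i|)=O_P(\gamma r)$, and condition on the earlier blocks. By Lemma \ref{shift}, a shift by $|x|\le|\Delta_i||z|$ moves $F$ by at most $2(1+|z|)\Omega(|\Delta_i|)$ in Hellinger distance. Hence \eqref{stab} gives, uniformly in $z$ and such $x$,
\begin{equation}\label{two}
\begin{split}
|\ex\hat\phi'(\epsilon+x)+D|&\le O_P(\gamma)\,S(1+|z|)^2,\\
\{\ex\hat\phi'(\epsilon+x)^2\}^{1/2}&\le O_P(1/r)\,S(1+|z|).
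\end{split}
\end{equation}
Now
\[
\hat\phi(e_{\vartheta_i})=\hat\phi(\epsilon)-D\Delta_i^TZ+\int_0^{\Delta_i^TZ}\{\hat\phi'(\epsilon+x)+D\}\,dx .
\]
Given $Z$, the integral has mean at most $O_P(\gamma)S|\Delta_i|(1+|Z|)^3$ in absolute value, and standard deviation at most $O_P(1/r)S|\Delta_i|(1+|Z|)^2$. Note that $1/(r\sqrt m)\le\gamma$. Chebyshev's inequality, applied given the covariates, shows that the integral contributes $O_P(\gamma S|\Delta_i|)$ to $\PP\{(Z-\bar Z)\hat\phi(e_{\vartheta_i})\}$. In the same way \eqref{two} gives $\hat D=D+O_P(\gamma S)$. Consequently $\hat D/D=1+O_P(L\gamma)$ and
\begin{equation}\label{newton}
\Delta_{i+1}=(\hat D\hat\Sigma)^{-1}\PP\{(Z-\bar Z)\hat\phi(\epsilon)\}+O_P(L\gamma|\Delta_i|).
\end{equation}

By \eqref{sand} and Lemma \ref{select}, the first term is $O_P(\delta)$, where $\delta=(mJ_n)^{-1/2}$. The true $p$ is within $2r$ of a function $q$ with $4\|q'\|^2=j(p_{G_n},r)\le J_n$. So \eqref{scal}, with $a=1+J_n$, gives $\Omega(\delta)^2\le Cr/\sqrt m\le C\gamma^2r^2$. By subadditivity, $\Omega(|\Delta_{i+1}|)=O_P(\gamma r)$. Lemma \ref{pilot} starts the induction, and \eqref{newton} therefore holds at every step.

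The remainder in the last step is $O_P((L\gamma)^{13}\alpha+L\gamma\delta)$. Since $J_n\le C/r^2\le Cn^{2/3}$ and $13/36>1/3$, this is $o_P((nJ_n)^{-1/2})$. Thus
\begin{equation}\label{reg}
\begin{gathered}
\sqrt n\,\Delta_{13}=\hat J^{-1/2}\Sigma^{-1}U_n+o_P(J_n^{-1/2}),\\
U_n=\frac{\hat J^{1/2}}{D\sqrt n}\sum_{i\in\text{main block}}(Z_i-\bar Z)\Bigl\{\hat\phi(\epsilon_i)-\int\hat\phi\,dF\Bigr\}.
\end{gathered}
\end{equation}

\medskip\noindent\emph{The estimator.} Compute $\hat\theta_Z$, $\hat I_Z$ and $\hat\Sigma$ on the main block, with $\hat I_Z=0$ and $\hat\theta_Z=0$ in case III. Define
\[
\hat\theta_n=(\hat J\hat\Sigma+\hat I_Z)^{-1}(\hat J\hat\Sigma\,\vartheta_{13}+\hat I_Z\hat\theta_Z).
\]
With $\bar I=\hat J\Sigma+I_Z$, it follows from \eqref{reg} that
\begin{equation}\label{final}
\sqrt n\,I_n^{1/2}(\hat\theta_n-\theta)=I_n^{1/2}\bar I^{-1}\bigl\{\hat J^{1/2}U_n+I_Z\sqrt n(\hat\theta_Z-\theta)\bigr\}+o_P(1).
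\end{equation}

We now return to the covariate law $Q_{\theta_n}$. Given the small blocks and all covariates, $U_n$ is a sum of independent centred vectors. Its covariance matrix is $v_n\Sigma+o_P(1)$, where
\[
v_n=\hat J\,\var_F(\hat\phi)/D^2\le1+o_P(1)
\]
by \eqref{sand}. Since $\sup\hat\phi^2\le2L\hat J/r^2$ and $\max_i|Z_i|=O_P(\log n)$, the summands are bounded by $O_P(\sqrt L\log n/(r\sqrt n))=o_P(1)$. So Lindeberg's theorem applies conditionally.

The estimator $\hat\theta_Z$ depends only on the covariates of the main block, and it is asymptotically normal by Lemma \ref{cov}. Given the small blocks, the law of \eqref{final} is therefore within $o_P(1)$, in the bounded Lipschitz metric, of the centred normal law with covariance matrix
\[
I_n^{1/2}\bar I^{-1}(v_n\hat J\Sigma+I_Z)\bar I^{-1}I_n^{1/2}.
\]
This is at most $1+o_P(1)$ times the identity, because $\bar I\ge(1-o_P(1))I_n$. Anderson's lemma and bounded convergence give \eqref{eff}.

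Finally, let $G$ be fixed with $J=J(G)<\infty$, and take $G_n=G$ and $\theta=\theta_0$. Integration by parts gives
\begin{equation}\label{parts}
\Gamma(\phi,F)=J-\int(\phi-s)^2dF .
\end{equation}
Since $J_n\to J$, Lemma \ref{select} shows that $\int(\hat\phi-s)^2dF\to0$, $\hat J\to J$ and $D=\int\hat\phi s\,dF\to J$, all in probability. Hence $\hat J^{1/2}U_n=n^{-1/2}\sum_{i\le n}(Z_i-\mu)s(\epsilon_i)+o_P(1)$, the $o(n)$ omitted terms being negligible. Now \eqref{lin} follows from \eqref{final} and Lemma \ref{cov}.
\end{proof}

The set $\Phi_n$ is exponentially large. As in KMV, the construction serves to establish existence.

\section{Balls of radius at most of order $n^{-1/3}$}\label{small}
\subsection{Model representation}
Call a baseline density $f$ \emph{smooth} if it is positive and infinitely differentiable, $f'<f$ everywhere, its fourth moment is finite, and the first two derivatives of $\sqrt f$ are in $L_2$. An example is $\exp(t-e^t)$, which corresponds to an exponential $V$.

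The next lemma provides a family of baselines whose scores cannot be estimated consistently, although each member is asymptotically least informative in some ball of radius $r$.

\begin{lemma}\label{hard}
Let $f_0$ be smooth, and let $n$ run through a subsequence along which $nr^3\to\lambda<\infty$. For large $n$ there are finite families of smooth densities $f_\sigma$ and $\tilde f_\sigma$, equal to $f_0$ outside a fixed compact interval and tending uniformly to $f_0$, with the following properties. Here $c_0\in(0,1)$ is an absolute constant, while $J_*\ge c_0$ and $C$ depend on $f_0$.
\begin{itemize}
\item[\rm(a)] If $G$ is within distance $r/n$ of $\tilde f_\sigma$, then $f_\sigma\in B(G,r)$. Uniformly in $\sigma$ and such $G$, both $J(f_\sigma)$ and $J_r(G)$ tend to $J_*$.
\item[\rm(b)] Let $\sigma$ be uniformly distributed and, given $\sigma$, let $\xi_1,\dots,\xi_n$ be a sample from $f_\sigma$. With $s_\sigma=f_\sigma'/f_\sigma$,
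\[
\liminf\,\ex\,\var\bigl(s_\sigma(\xi_1)\mid\xi_1,\dots,\xi_n\bigr)\ge c_0e^{-C\lambda}(1+J_*).
\]
\end{itemize}
\end{lemma}

\subsection{Nonexistence of an efficient estimator of $\theta$}
\begin{theorem}\label{neg}
Assume {\rm(C2)} and {\rm(C3)}, and take the least favourable path in any of the three cases. If $\liminf nr_n^3<\infty$, then for every estimator \eqref{eff} fails for some loss function, some $R$ and some sequence of centres in a class $\mathcal G_K$. If $\liminf nr_n^3=0$, the centre can be chosen not to depend on $n$.
\end{theorem}

The proof relates loss of efficiency to the error in estimating a derivative, an idea used for shifted signals by Dalalyan, Golubev and Tsybakov (2006). The passage to a fixed centre follows the pattern of Ritov and Bickel (1990).

\begin{proof}
Apply Lemma \ref{hard} with $\lambda=\liminf nr_n^3$. Put $I_*=J_*\Sigma+I_Z$, $\eta=c_0e^{-C\lambda}/4$ and $R_0=\pi/\sqrt\eta$. For $y\in[-R_0,R_0]^k$ let $\theta=\theta_0+(nI_*)^{-1/2}y$. Let $Z$ have law $Q_\theta$, and let
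\[
\xi=\log X+\theta^TZ-(\theta-\theta_0)^T\mu
\]
be independent of $Z$ with density $f_\sigma$. The baseline is then a translate of $f_\sigma$.

If $\dot l_\theta$ is the score of $Q_\theta$, the score of the sample for $\theta$, given $\sigma$, is
\[
\Lambda=\sum_{i=1}^n\{(Z_i-\mu)s_\sigma(\xi_i)+\dot l_\theta(Z_i)\}.
\]
Its second moment matrix is $n(I_*+o(1))$, uniformly in $y$ and $\sigma$. Now let $\sigma$ be uniform and unobserved. The score becomes $\ex(\Lambda\mid\text{data})$, and
\[
\Lambda-\ex(\Lambda\mid\text{data})=\sum_{i=1}^n(Z_i-\mu)d_i,\qquad
d_i=s_\sigma(\xi_i)-\ex(s_\sigma(\xi_i)\mid\xi_1,\dots,\xi_n).
\]
The $d_i$ are independent of the covariates. Conditioning on them shows that the second moment matrix of this difference is at least $n\,\ex d_1^2\,\mathrm{Cov}_\theta(Z)$. Since $I_*\le(1+J_*)\Sigma$, part (b) of the lemma shows that the Fisher information for $y$ in the mixture is at most $1-3\eta$ times the identity, for large $n$.

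Give the coordinates of $y$ independent priors with density $R_0^{-1}\cos^2(\pi t/(2R_0))$, whose Fisher information is $\eta$. Let $\hat y$ be the projection of $\sqrt nI_*^{1/2}(\hat\theta_n-\theta_0)$ on the cube. By the Van Trees inequality (Gill and Levit (1995)), the Bayes mean squared error of each coordinate is at least the inverse of the sum of the average information and the prior information. Hence
\[
\ex|\hat y-y|^2\ge k/(1-2\eta)\ge k(1+2\eta).
\]
Take $\ell(x)=\min(|x|^2,4kR_0^2)$. For some $(y,\sigma)$ we then have
\[
\ex\,\ell\bigl(\sqrt nI_*^{1/2}(\hat\theta_n-\theta)\bigr)\ge k(1+2\eta).
\]
Let $G_n$ be the translate of $\tilde f_\sigma$ by $(\theta-\theta_0)^T\mu$. By part (a) of the lemma, for large $n$ in the subsequence,
\begin{equation}\label{fail}
\mathcal R_n(\hat\theta_n)\ge k(1+\eta)\quad\text{for every centre in }B(G_n,r_n/n).
\end{equation}
Here $R$ depends only on $R_0$ and $\Sigma$, because $I_*\ge c_0\Sigma$. The $G_n$ are smooth and tend to $f_0$ in Hellinger distance. Their fourth moments and the numbers $\sup_te^{-t}f_{G_n}(t)$ tend to those of $f_0$. Since $\ex\ell(N)\le k$, the first assertion follows.

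If $\lambda=0$, then $\eta$, $\ell$ and $R$ do not depend on $f_0$, and we can iterate. Start from a smooth $f^{(1)}$ whose fourth moment and $\sup_te^{-t}f^{(1)}(t)$ are less than $K$. Let $f^{(i+1)}$ be the centre $G_{n_i}$ constructed from $f_0=f^{(i)}$. Choose $n_i>n_{i-1}$ so large that \eqref{fail} holds, that both quantities remain less than $K$, and that the distance between $f^{(i+1)}$ and $f^{(i)}$ is at most $2^{-i}r_{n_l}/n_l$ for all $l<i$.

The root densities converge in $L_2$, and almost everywhere along a subsequence. Their limit therefore defines a baseline $G\in\mathcal G_K$. It is within $r_{n_i}/n_i$ of $f^{(i+1)}$ for every $i$. So \eqref{fail} holds with the fixed centre $G$ at every $n_i$.
\end{proof}

At the critical order $r_n\asymp n^{-1/3}$ the failure is due solely to not knowing the centre. If the centre is known, the proof of Theorem \ref{main} applies with $L=\lfloor\log n\rfloor$ and with $\Phi_n$ reduced to the score of that centre, so the bound of Theorem \ref{bound} is still the minimax risk.

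\section{Remaining proofs}\label{proofs}
\noindent{\bf Proof of Lemma \ref{cov}.}
In case I the laws $Q_\theta$ form a full exponential family with score $-\zeta$ at $\theta_0$. Take the maximum likelihood estimator, the sample covariance matrix, and the constant path $h_\theta=h_0$.

In case III take $h_\theta(w)\propto e^{(\theta-\theta_0)^Tw}h_0(w)$, so that $Q_\theta=Q_0$. This is integrable near $\theta_0$ by (C3) and convexity of the domain of the Laplace transform.

In case II take, as in KMV, the root of $\sum Z_ie^{\theta^TZ_i}=0$, and estimate $M_1$ and $M_2$ by sample means at this root. The root minimizes a convex criterion, and (C3) supplies the domination needed for its usual expansion, with influence function $-M_1^{-1}Ze^{\theta_0^TZ}$. Consider a regular path with score $\dot l$. The functions $ze^{\theta^Tz}(\sqrt{dQ_\theta}+\sqrt{dQ_0})$ are bounded in $L_2$, and hence converge weakly to $2ze^{\theta_0^Tz}\sqrt{dQ_0}$. We may therefore differentiate $\int ze^{\theta^Tz}dQ_\theta=0$, obtaining $M_1+\ex Ze^{\theta_0^TZ}\dot l^{\,T}=0$. Le Cam's third lemma completes the proof of (a).

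For (b) in case II put
\[
dQ_\theta/dQ_0\propto1+\tanh\bigl(a(\theta)^Tze^{\theta_0^Tz}\bigr),
\]
and let $h_\theta$ be the density proportional to $e^{\theta^Tz}dQ_\theta$. The implicit function theorem gives a continuously differentiable $a$, with $a(\theta_0)=0$, for which $h_\theta$ has mean zero. Its derivative at $\theta_0$ is $-M_2^{-1}M_1$, so the score is $-\zeta$. The continuity statements follow by dominated convergence.\qed

\bigskip\noindent{\bf Proof of Lemma \ref{saddle}.}
We have $\bar p-b^2\bar p''=p$. So $\bar p$ minimizes $\|q'\|^2+b^{-2}\|q-p\|^2$ over $H^1$, and for every $r'>0$
\begin{equation}\label{lag}
j(p,r')\ge4\|\bar p'\|^2-4(r'^2-r^2)/b^2 .
\end{equation}
Taking $r'=r$ shows that $j=4\|\bar p'\|^2$.

By Lemma \ref{shift}, the average $u^{-1}\int_0^up(\cdot+x)\,dx$ is within $2\Omega(u)$ of $p$, and its derivative has norm at most $2\Omega(u)/u$. The choice $u=r^2/4$ gives $j\le64/r^2$. For $u=r/(2240\sqrt{1+j})$, inequality \eqref{scal} gives $2\Omega(u)\le r/2$, and hence $j(p,r/2)\le2240^2(1+j)$. Together with \eqref{lag} at $r'=r/2$, this yields
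\begin{equation}\label{band}
b^{-2}\le C(1+j)/r^2 .
\end{equation}
Now (a) follows from \eqref{lag}. Part (c) follows from \eqref{band} and the relations
\[
\|\bar p''\|=r/b^2,\qquad |\bar p'|\le\bar p/b,\qquad \|\bar p'\|^2=-\langle\bar p,\bar p''\rangle\le r/b^2 .
\]

For (b), write $\phi=\phi_{p,r}$ and take the version of $\phi'$ for which
\[
-(2\phi'+\phi^2)=-4\bar p''/\bar p=4b^{-2}(p/\bar p-1)
\]
everywhere. Since $q^2/\bar p\ge2q-\bar p$ and $\langle p,p-\bar p\rangle=r^2+b^2\|\bar p'\|^2$,
\[
\Gamma(\phi,F)\ge4b^{-2}\{\langle p,p-\bar p\rangle-\|q-p\|^2\}=j-4b^{-2}(\|q-p\|^2-r^2).
\]
With \eqref{band} this gives the first bound.

By monotonicity, $p(t-x)\ge e^{-x/2}p(t)$ for $x\ge0$, and so $\bar p\ge p/(2+b)$. Also $\chi\le2|\bar p''|/\bar p+\frac32\phi^2$. Therefore
\[
\sup\chi\le C(1+b^{-2})\le C(1+j)/r^2,\qquad
\|\chi\bar p\|\le2r/b^2+3\sqrt j/b\le C(1+j)/r .
\]
The second bound follows from $\|\chi q\|\le\|\chi\bar p\|+3r\sup\chi$.\qed

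\bigskip\noindent{\bf Proof of Lemma \ref{equiv}.}
Admissible centres put mass at least $1/2$ on a fixed bounded interval. Since $r'\to0$, it follows that $c\le\sup\bar p^2\le\|\bar p\|\|\bar p'\|$, so $j(p_{G_n},r')\ge c$. By Lemma \ref{saddle}(a), $j(p_{G_n},r')\sim j(p_{G_n},r)$, and by Lemma \ref{saddle}(c), $b\to0$.

For $b<2$ the function $e^{-t/2}\bar p(t)$ is bounded and nonincreasing, being the convolution of such a function with the integrable kernel $e^{-t/2}\kappa_b(t)$. So $\bar p/\|\bar p\|$ is the root density of a baseline. The acute angle between $\bar p$ and $p_{G_n}$ has sine at most $r'$, which gives the stated distance. Choosing $r'=r(1-r^2)$, we obtain
\[
j(p_{G_n},r)\le J_n\le j(p_{G_n},r')/\|\bar p\|^2\sim j(p_{G_n},r).
\]
This proves the lemma.\qed

\bigskip\noindent{\bf Proof of Lemma \ref{pilot}.}
We use that $f(t')\ge e^{t'-t}f(t)$ for $t'\le t$. In particular,
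\begin{equation}\label{env}
f(t)\le1,\qquad f(t)\le eF([t-1,t]).
\end{equation}

The events in \eqref{md} form a Vapnik--Chervonenkis class. For such a class the relative deviation inequalities (Boucheron, Bousquet and Lugosi (2005), Theorem 5.1) give
\[
\sup|\PP^{1/2}-P^{1/2}|\le C\sqrt{(\log m)/m}\le C\alpha
\]
with probability tending to one, uniformly in $P$. The population version of \eqref{md} vanishes at $\theta$. On this event it is therefore at most $C\alpha$ at $\vartheta_0$.

Write $\vartheta_0-\theta=\delta v$ with $|v|=1$; we may assume $\delta>0$. Uniformly in $v$, the centred variable $v^T(Z-\mu)$ has variance bounded below and fourth moment bounded above. Hence there are constants $c_1,C_1>0$ such that both sets $E_\pm=\{z:c_1\le\pm v^T(z-\mu)\le C_1\}$ have probability at least $c_1$. Put
\[
F_\pm(A)=\ex\bigl[F(A-\delta v^T(Z-\mu))\bigm|Z\in E_\pm\bigr],\qquad u=c_1\delta .
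\]
Then, for every interval $A$,
\begin{equation}\label{pm}
|F_+(A)^{1/2}-F_-(A)^{1/2}|\le C\alpha .
\end{equation}

Half-lines give $F([t-u,t+u])\le C\alpha$ for all $t$. Since $F$ puts mass at least $1/2$ on a fixed bounded interval, $u\le C\alpha$. This is the first assertion. For centres of type (B), inequality \eqref{scal} now gives $\Omega(\delta)^2\le Cr\alpha\le C\gamma^2r^2$, which is the second.

For centres of type (A) take $A=[t,t+u]$. By monotonicity,
\[
F_+(A)\ge ue^{-Cu}f(t),\qquad F_-(A)\le ue^{Cu}f(t+u).
\]
So \eqref{pm} and \eqref{env} give $\sup\rho_u\le C\alpha/\sqrt u$. Let $\tau\ge2$. From $p\le1$ and $\|p\|=1$ we get
\[
\int_{-\tau}^\tau\rho_u\le\frac u2\int_{-\tau}^\tau p+u\le2u\sqrt\tau .
\]
From $\rho_u^2\le f-e^{-u}f(\cdot+u)$ and \eqref{env} we get
\[
\int_{|t|>\tau}\rho_u^2\le CuF(|t|\ge\tau-1)\le Cu(\tau^{-4}+r^2).
\]
The choice $\tau=\alpha^{-1/9}$ yields
\[
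\Omega(u)^2\le C(\alpha^{3/2}\tau^{1/2}+\alpha\tau^{-4}+\alpha r^2)\le C(\alpha^{13/9}+\alpha r^2)\le C\gamma^2r^2,
\]
where the last step uses $r^2\ge n^{-2/3}$. Finally, $\Omega(\delta)\le(1+1/c_1)\Omega(u)$.\qed

\bigskip\noindent{\bf Proof of Lemma \ref{select}.}
We first bound the size of $\Phi_n$. Let $G\in\mathcal G_L$. On $[i,i+1)$ the function $e^{-(t-i)/2}p_G(t)$ is nonincreasing, and by \eqref{env} it is at most $C\sqrt L(1+|i|)^{-2}$. Monotone functions from $[0,1]$ to $[0,a]$ have $L_2$-entropy at most $Ca/\delta$ at accuracy $\delta$ (Van der Vaart and Wellner (1996), Theorem 2.7.5). Using accuracy $\delta(1+|i|)^{-2/3}$ on the $i$th interval gives total accuracy $C\delta$ and total entropy $C\sqrt L/\delta$. Hence $\log|\Phi_n|\le CL^{3/2}/r$.

Given the first block, the residuals in the second block are i.i.d.\ with law $F_1$, a mixture of the translates of $F$ by $(\vartheta_0-\theta)^TZ$. By convexity of the squared Hellinger distance and Lemmas \ref{shift} and \ref{pilot}, $F_1$ is within $C\gamma r$ of $F$ with probability tending to one.

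Fix $\phi$ and apply Bernstein's inequality to $2\phi'+\phi^2$ and to $\chi^2$. With probability at least $1-4e^{-x}$,
\begin{align*}
|\Gamma(\phi,\hat F)-\Gamma(\phi,F_1)|&\le C\|\chi\|_{L_2(F_1)}\sqrt{x/m}+C(x/m)\sup\chi,\\
\bigl|\|\chi\|_{L_2(\hat F)}-\|\chi\|_{L_2(F_1)}\bigr|&\le C\sqrt{x/m}\,\sup\chi .
\end{align*}
Take $x=mr^2/L^4$. Since $nr^3\ge L^8$, we have $x\ge L^3/(2r)$, which is of larger order than $\log|\Phi_n|$. A union bound and \eqref{stab} show that, with probability tending to one, every $\phi\in\Phi_n$ satisfies
\begin{equation}\label{unif}
|\Gamma(\phi,\hat F)-\Gamma(\phi,F)|+|S(\phi,\hat F)-S(\phi,F)|\le CL^{-2}S(\phi,F).
\end{equation}
On this event any $\phi$ that passes \eqref{accept} has
\[
S(\phi,F)\le2L\,\Gamma(\phi,\hat F),\qquad \Gamma(\phi,F)=(1+O(1/L))\,\Gamma(\phi,\hat F).
\]
It remains to find a good candidate that passes.

For centres of type (A), let $L\ge K$ and let $q$ be a net point within $r/L$ of $p_{G_n}$. Put $j=j(q,r)$. By Lemma \ref{equiv},
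\[
j\ge j(p_{G_n},r+r/L)\sim J_n\ge c .
\]
Since $\|p-q\|\le r+r/L$, Lemma \ref{saddle}(b) gives $\Gamma(\phi_{q,r},F)\ge(1-o(1))j$ and $S(\phi_{q,r},F)\le Cj$. By \eqref{unif} this score passes \eqref{accept}, and $\hat J\ge(1-o(1))J_n$.

For centres of type (B), let $0<\eta<1$. By \eqref{parts}, some fixed term $\phi$ of the dense sequence has $\Gamma>(1-\eta)J(G_0)$ at the centre. For this $\phi$ we have $S(\phi,F)\to0$. By \eqref{stab} and \eqref{unif} it passes \eqref{accept}, and $\hat J\ge(1-\eta)J(G_0)\ge(1-\eta)J_n$ with probability tending to one.\qed

\bigskip\noindent{\bf Proof of Lemma \ref{hard}.}
Fix a nonzero $\beta\in C_c^\infty(0,1)$ with $\int\beta=0$ and $|\beta'|\le1/2$. Put $a=f_0-f_0'>0$. Since $\int a^2/f_0=1+J(f_0)$, we can choose $\tau$ so that $[-\tau,\tau]$ carries at least half of this integral. Divide that interval into cells $[t_i,t_i+w]$ with $w\sim C_1r$, where $C_1$ is a large constant. For signs $\sigma_i=\pm1$ put
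\[
\beta_\sigma(t)=w\sum_i\sigma_ia(t_i)\,\beta\Bigl(\frac{t-t_i}w\Bigr),\qquad f_\sigma=f_0+\beta_\sigma .
\]
All estimates below are uniform in $\sigma$.

For large $n$ we have $f_\sigma-f_\sigma'\ge a/3$, so $f_\sigma$ is smooth. Integration by parts gives $\int\beta_\sigma'f_0'/f_0=O(w)$. Therefore
\[
J(f_\sigma)\to J_*=J(f_0)+J_1,\qquad J_1=\lim\int\frac{\beta_\sigma'^2}{f_0}=\|\beta'\|^2\int_{-\tau}^\tau\frac{a^2}{f_0}.
\]
By the choice of $\tau$, $J_1\ge2c_0(1+J_*)$, with $c_0$ depending only on $\beta$.

Let $p_\sigma=\sqrt{f_\sigma}$. In $L_2$ we have $p_\sigma''=\beta_\sigma''/(2\sqrt{f_0})+O(1)$, and $\|p_\sigma''\|\asymp1/w$. Put $\tilde f_\sigma=f_\sigma-\nu\beta_\sigma''$, which integrates to one. For $0<\nu=O(rw)$ this function is positive, and
\[
\tilde f_\sigma^{1/2}-p_\sigma=-\nu p_\sigma''+o(\nu/w)\quad\text{in }L_2 .
\]
We can thus choose $\nu\asymp rw$ so that this difference has norm $(1-1/n)r$. The constants in $\nu\asymp rw$ do not depend on $C_1$. Then $\sup|\nu\beta_\sigma''|=O(r)$ and $\sup|\nu\beta_\sigma'''|=O(1/C_1)$. So $\tilde f_\sigma$ is smooth if $C_1$ is large enough.

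Let $G$ be within $r/n$ of $\tilde f_\sigma$. Then $f_\sigma\in B(G,r)$. With the unit vector $e_\sigma=-p_\sigma''/\|p_\sigma''\|$ we have $p_G=p_\sigma+re_\sigma+o(r)$. Every $q\in H^1$ with $\|q-p_G\|\le r$ therefore satisfies $\langle e_\sigma,q-p_\sigma\rangle\ge-o(r)$. By convexity,
\[
\|q'\|^2\ge\|p_\sigma'\|^2+2\|p_\sigma''\|\langle e_\sigma,q-p_\sigma\rangle\ge\|p_\sigma'\|^2-o(r/w).
\]
This proves (a).

For (b), let $\sigma^i$ be $\sigma$ with the $i$th sign reversed. The squared Hellinger distance between $f_\sigma$ and $f_{\sigma^i}$ is $O(w^3)$. By Le Cam's inequality, the minimum of their $(n-1)$-fold product densities has integral at least $\frac12e^{-Cnw^3}$. On the event that $\xi_1$ falls in the $i$th cell, pair $\sigma$ with $\sigma^i$ and use $(x-z)^2+(y-z)^2\ge(x-y)^2/2$. For every function $\hat s$ of $\xi_1,\dots,\xi_n$ this gives
\[
\ex(s_\sigma(\xi_1)-\hat s)^2\ge\frac18e^{-Cnw^3}\sum_i\int_{t_i}^{t_i+w}(s_\sigma-s_{\sigma^i})^2\min(f_\sigma,f_{\sigma^i}),
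\]
where the sum does not depend on $\sigma$. On the $i$th cell $s_\sigma-s_{\sigma^i}=2\beta_\sigma'/f_0+O(w)$, so the sum tends to $4J_1$. Since $nw^3\to C_1^3\lambda$ and $J_1\ge2c_0(1+J_*)$, part (b) follows.\qed

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Bickel, P.J. (1982). On adaptive estimation. \emph{Ann. Statist.} 10, 647--671.
\item Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9, 323--375.
\item Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.
\item Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.
\item Cox, D.D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. \emph{Ann. Inst. Statist. Math.} 37, 271--288.
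\item Dalalyan, A.S., Golubev, G.K. and Tsybakov, A.B. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. \emph{Ann. Statist.} 34, 169--201.
\item Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\item Good, I.J. and Gaskins, R.A. (1971). Nonparametric roughness penalties for probability densities. \emph{Biometrika} 58, 255--277.
\item Gupta, S., Lee, J.C.H. and Price, E. (2023). Finite-sample symmetric mean estimation with Fisher information rate. \emph{Proc. 36th Conference on Learning Theory}.
\item Huber, P.J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35, 73--101.
\item Klaassen, C.A.J. (1979). Nonuniformity of the convergence of location estimators. \emph{Proc. Second Prague Symposium on Asymptotic Statistics}.
\item Klaassen, C.A.J., Mokveld, P.J. and Van Es, B. (2003). Efficient estimation in the accelerated failure time model under cross sectional sampling. arXiv:math/0305234.
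\item Manski, C.F. (1983). Closest empirical distribution estimation. \emph{Econometrica} 51, 305--319.
\item Mokveld, P.J. (2007). \emph{The Accelerated Failure Time Model under Cross Sectional Sampling Schemes}. Ph.D. thesis, University of Amsterdam.
\item Ritov, Y. and Bickel, P.J. (1990). Achieving information bounds in non and semiparametric models. \emph{Ann. Statist.} 18, 925--938.
\item Roy, P., Fine, J.P. and Kosorok, M.R. (2019). Efficient estimation of accelerated lifetime models under length-biased sampling. arXiv:1904.02624.
\item Van der Vaart, A.W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Van der Vaart, A.W. and Wellner, J.A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Van Es, B., Klaassen, C.A.J. and Oudshoorn, K. (2000). Survival analysis under cross sectional sampling. \emph{J. Statist. Plann. Inference} 91, 295--312.
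\item Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.
\end{list}}
\end{document}
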